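# Multi-Objective Reinforcement Learning: Universality of Value Ranges and Aggregate Pareto Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of multi-objective reinforcement learning (MORL) relies on one geometric fact: from a fixed initial state, the values of stationary policies form a convex polytope. A policy usually has to serve several initial states, however, and neither the joint range of its values nor the resulting aggregate Pareto efficiency has been characterized. In this paper, we show that two objectives and two initial states are already universal. Given any system of polynomial inequalities on a cube, we construct one fully observed MDP in which the policies satisfying $V_1^\pi(s_1)\ge0$ and $V_2^\pi(s_2)\ge0$ are an exact copy of its solution set. The discount factor is arbitrary and every transition probability is positive. Once the values at two states are fixed, the values attainable at a third can form any compact semialgebraic subset of the plane. We prove the same universality for the Pareto improvements of a deterministic policy, so testing aggregate Pareto efficiency is complete for the universal theory of the reals. Universality fails with one objective, one initial state or one constraint.

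## 1 Introduction

The range of the induced value function determines which trade-offs a MORL agent can achieve and which algorithms can find them. It was long regarded as irregular. Lu et al. (2023) showed that the range at any one initial state is convex, in agreement with the theory of occupation measures (Altman, 1999), and used this to justify linear scalarization (LS). They also separated single-state efficiency from *aggregate* efficiency, which compares policies at all states together, and showed that the two can differ. The aggregate notion is the direct analogue of optimality in single-objective RL. Yet the shape of the underlying range, and the possibility of recognizing its efficient points, remained undetermined.[^1]

We resolve both questions. After fixing the setting, we describe how adjustments in many states combine, and show that two scalar constraints can make arbitrarily many states coordinate their action probabilities exactly. This yields our main result: every basic compact semialgebraic set is a codimension-two section of a two-objective value range (Thm 1). We then realize every such set as the set of Pareto improvements of one policy (Thm 2), which determines the complexity of aggregate efficiency. Finally, we show that the difficulty persists at constant accuracy. Complete proofs are in Appx B.

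[^1]: Appx A compares these results with earlier work.

## 2 MORL with Several Initial States

We consider a finite MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with rewards in $\mathbb R^d$ and $\gamma\in(0,1)$. The available actions may depend on the state. All policies are stationary and may randomize. The value
$$V^\pi(s)=\mathbb E\Big[\sum\nolimits_{t\ge0}\gamma^tR(a_t,s_t)\ \Big|\ \text{initial state } s\Big]$$
is a row vector with entries $V_j^\pi(s)$. Let $\mathbf V^\pi=(V^\pi(s))_{s\in\mathcal S}$, and let $\mathbb V$ be its range over all policies. An MDP is *positive* if every action reaches every state in one step with positive probability. Such an MDP is ergodic under every policy.

**Definition 1 (Pareto efficiency)** *A policy $\pi'$ **dominates** $\pi$ on $\mathcal T\subseteq\mathcal S$ if $V_j^{\pi'}(s)\ge V_j^\pi(s)$ for all $j$ and all $s\in\mathcal T$, with at least one strict inequality. Following Lu et al. (2023), a policy that is undominated on $\{s\}$ is **single-state Pareto efficient (SPE)**. One that is undominated on $\mathcal S$ is **aggregate Pareto efficient (APE)**.*

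**Definition 2 (Basic sets)** *A **basic set** has the form $Z=\{\xi\in[-1,1]^n: p_1(\xi)\ge0,\dots,p_\ell(\xi)\ge0\}$, where $n\ge2$ and the $p_j$ are real polynomials.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial systems. It contains NP, and the complements of its problems form $\forall\mathbb R$. Nonemptiness of a basic set with rational coefficients is $\exists\mathbb R$-complete. This follows by rescaling from the completeness of systems of equations $x=1$, $x+y=z$, $xy=1$ over $[1/2,2]$ (Abrahamsen et al., 2018).

**Three cases are tame.**

- *One initial state.* The range is a convex polytope, and threshold constraints are decided by linear programming (Altman, 1999; Chatterjee et al., 2006).
- *One objective.* The range $\mathbb V$ is a finite union of convex polytopes (Dadashi et al., 2019).
- *One linear constraint.* Moving $\pi(s)$ along a segment, with the other states fixed, moves $\mathbf V^\pi$ along a segment (Lu et al., 2023, Prop 1). Treating the states in turn, any linear function of $\mathbf V^\pi$ therefore attains its minimum and maximum at deterministic policies. Switching from a minimizer to a maximizer one state at a time passes through every intermediate level. So a feasible constraint is met by a policy that randomizes in at most one state and, for rational data, has rational values.

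## 3 Exact Control of Induced Value Functions

### 3.1 Prescribing the effect of multi-state adjustments

For $x\in\mathbb R^N$, write $X=\operatorname{diag}(x)$. Given $K\in\mathbb R^{N\times N}$, $B\in\mathbb R^{N\times2}$, $C\in\mathbb R^{N\times r}$ and $F_0\in\mathbb R^{r\times2}$, define
$$T(x)=(I-XK)^{-1}X=X(I-KX)^{-1},\qquad F(x)=F_0+C^\top T(x)B.\tag{1}$$
We think of $x_i$ as a policy adjustment in state $i$. Then $B$ gives the immediate effects of adjustments, $K$ their interactions, and the columns of $C$ their visibility from $r$ initial states. On a small cube, these data can be chosen almost freely.

**Proposition 1** *Suppose the entries of $K$ and $C$ have absolute value at most $\Lambda\ge1$, and those of $C$ are at least $1/2$. Let $\kappa=\gamma/(8N\Lambda)$ and $0<\delta\le\gamma(1-\gamma)\kappa/(8\Lambda)$. There is a positive two-objective MDP with states $1,\dots,N$, each having actions $+$ and $-$, and single-action states $s_1,\dots,s_r,o$, such that for every policy*
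$$V^\pi(s_j)=\kappa\,[F(x)]_{j,\cdot},\qquad V^\pi(i)-V^\pi(o)=[T(x)B]_{i,\cdot},$$
*where $x_i=\delta\,(2\pi(+|i)-1)$.*

### 3.2 Making many states act together

To encode polynomials we must use a variable more than once. Full observability seems to forbid this, since the agent chooses separately in each state and each $x_i$ occurs only once in $X$. The following example shows how two constraints can nevertheless impose many equations.

**Example 1** *The functions $\sum_ix_i$ and $\sum_{i\ne j}x_ix_j$ are affine in each variable. If the first is zero, the second equals $-\sum_i x_i^2$. Requiring it to be nonnegative then forces every $x_i$ to vanish.*

We need to force $x$ into a large subspace instead of a point. We also need the higher-order terms of (1) to cancel exactly along that subspace. The next proposition achieves both. Here $|\cdot|$ is the Euclidean norm.

**Proposition 2** *For every $n$, with $N=16n$, one can compute in polynomial time a rational matrix $K$, a rational vector $\theta$ with entries at least $1$, a number $c_0>0$, and an injective linear map $t\mapsto x(t)$ from $\mathbb R^n$ onto a subspace $L\subset\mathbb R^N$, with the following properties. Take $B=[\mathbf 1,-\theta]$, $C=[\theta,\mathbf 1]$ and $F_0=0$ in (1), and let $\Phi=F_{11}+F_{22}$.*

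1. *We have $\|x(t)\|_\infty=\|t\|_\infty/6$, and each $t_k/6$ is a coordinate of $x(t)$.*
2. *At $x=x(t)$ with $|t|\le c_0$, we have $F=0$, $\nabla\Phi=0$, $\nabla F_{11}=\theta$ and $T\mathbf 1=x$.*
3. *The quadratic Taylor term $\Phi_2$ of $\Phi$ at $0$ satisfies $\Phi_2(z)\le(\theta^\top z)^2-c_0|z|^2$ for all $z\perp L$.*
4. *At $x=x(t)$ with $|t|\le c_0$, each of $(0,t_k)$ and $(0,t_k^2)$ is a fixed rational linear combination of the rows of $TB$, and also of the rows of $T^\top C$. The vector $(t_k,0)$ is such a combination of the rows of $TB$.*

*All entries and coefficients above, and $1/c_0$, are bounded by a polynomial in $n$.*

Properties 2 and 3 say that, near the origin, $F_{11},F_{22}\ge0$ holds exactly on $L$. Property 4 supplies the same nonlinear functions on both sides of (1). We can therefore compute the residual of an equation on each side, multiply the two copies, and subtract the resulting square from $\Phi$.

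## 4 Universality and Pareto Efficient Policies

### 4.1 Universality of the joint range

**Theorem 1** *For every $\gamma\in(0,1)$ and every basic set $Z$, there is a positive two-objective MDP with at most two actions per state, together with states $s_1,s_2,s_3$ and a polynomial map $\xi\mapsto\pi_\xi$, such that:*

*(a)* $\ \{\pi: V_1^\pi(s_1)\ge0,\ V_2^\pi(s_2)\ge0\}=\{\pi:V^\pi(s_1)=V^\pi(s_2)=0\}=\{\pi_\xi:\xi\in Z\}$.

*(b) On $Z$, each $\xi_k$ is a fixed linear function of $\mathbf V^{\pi_\xi}$, and $(1+\xi_k)/2$ is the probability that $\pi_\xi$ assigns to a fixed action in a fixed state.*

*(c) On $Z$, $V^{\pi_\xi}(s_3)=\sigma\,(\xi_1,\xi_2)$ for a constant $\sigma>0$.*

*(d) Every policy satisfies $V_1^\pi(s_1)+V_2^\pi(s_2)\le\frac12|V_1^\pi(s_1)|$.*

*For fixed rational $\gamma$ and rational polynomials, the MDP is rational and computable in polynomial time.*

By (a) and (b), a linear map takes the section of $\mathbb V$ by two coordinate hyperplanes homeomorphically onto $Z$. The irregularity is visible even in the plane.

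**Corollary 1** *For every $\gamma\in(0,1)$ and every compact semialgebraic set $Y\subset\mathbb R^2$, some positive two-objective MDP satisfies*
$$\{V^\pi(s_3): V^\pi(s_1)=V^\pi(s_2)=0\}=Y.$$

Without the conditions at $s_1$ and $s_2$, this set is a convex polygon.

**Remark 1** *From one initial state, a feasible problem with one objective and one constraint has an optimal policy that randomizes in at most one state (Feinberg & Shwartz, 1996). In the MDP of Thm 1, every feasible policy randomizes in at least half of the two-action states. Taking $Z$ to be a point gives more. For every algebraic number in $[0,1]$, there is a rational MDP whose unique feasible policy plays some action with exactly that probability.*

### 4.2 Universality of Pareto improvements

Thm 1 constrains two entries of $\mathbf V^\pi$, whereas aggregate dominance constrains all of them. To connect the two, we add an idle action to every state. We arrange the rewards so that a policy can dominate permanent idling only if it never idles.

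**Theorem 2** *For every $\gamma\in(0,1)$ and every basic set $Z$, there is a positive two-objective MDP with at most three actions per state, and a deterministic policy $\pi^\circ$, with the following property. For every $\mathcal T$ with $\{s_1,s_2\}\subseteq\mathcal T\subseteq\mathcal S$, the policies that dominate $\pi^\circ$ on $\mathcal T$ are exactly the policies $\pi_\xi$, $\xi\in Z$, of Thm 1. The construction takes polynomial time in the same sense.*

Hence $\pi^\circ$ is APE if and only if $Z$ is empty.

**Corollary 2** *Fix a rational $\gamma\in(0,1)$ and consider positive two-objective MDPs. Deciding whether some policy has $V_1^\pi(s_1)\ge0$ and $V_2^\pi(s_2)\ge0$ is $\exists\mathbb R$-complete. Deciding whether a given deterministic policy is APE is $\forall\mathbb R$-complete, as is deciding whether it is undominated on two given states.*

Testing SPE, by comparison, is a linear program.

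### 4.3 Linear scalarization across initial states

The margins in the preceding constructions are small. A separate argument shows that two initial states also cause difficulty at constant accuracy.

**Proposition 3** *Fix a rational $\gamma\in(0,1)$ and $\epsilon>0$. For two-objective MDPs with nonnegative rewards, it is NP-hard to distinguish the following cases:*

- *some policy has $V_1^\pi(s_1)=1$ and $V_2^\pi(s_2)\ge1-\epsilon$;*
- *every policy has $V_1^\pi(s_1)+V_2^\pi(s_2)\le1+\epsilon$.*

This sum is LS with a preference that depends on the initial state. Optimizing each term separately and keeping the better policy attains half of the optimum. By Prop 3, no polynomial-time algorithm guarantees a larger constant fraction unless P = NP.

## 5 Discussion

Convexity at each initial state places almost no restriction on the sections of the joint value range. With two objectives and two initial states, both feasible policies and Pareto improvements can reproduce arbitrary polynomial systems. This holds for ergodic MDPs at every discount factor. Our MDPs depend on $\gamma$, so the results do not address the limit $\gamma\to1$ for a fixed MDP considered by Lu et al. (2023).

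Stationarity is essential. An agent that remembers its initial state can run a separate policy for each one, and its joint range is a product of convex polytopes. For two initial states, one remembered bit thus turns an $\exists\mathbb R$-complete problem into a linear program. Our construction uses cycles, and we leave open whether Thm 1 has an acyclic counterpart.

## References

- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *STOC*, 2018.
- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- E. Bovy, C. Probine, M. Suilen, U. Topcu, N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
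- K. Chatterjee, R. Majumdar, T. Henzinger. Markov decision processes with multiple objectives. *STACS*, 2006.
- R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.
- R. Datta. Universality of Nash equilibria. *Math. Oper. Res.*, 2003.
- E. Feinberg, A. Shwartz. Constrained discounted dynamic programming. *Math. Oper. Res.*, 1996.
- L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Efficient probabilistic model checking for relational reachability. arXiv:2505.16357, 2025.
- L. Gerlach et al. Tractable hyperproperties for MDPs. arXiv:2604.06859, 2026.
- R. Impagliazzo, L. Levin, M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
- S. Junges, J.-P. Katoen, G. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *JCSS*, 2021.
- S. Kiefer, Q. Tang. Comparing labelled Markov decision processes. *FSTTCS*, 2020.
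- H. Lu, D. Herman, Y. Yu. Multi-objective reinforcement learning: convexity, stationarity and Pareto optimality. *ICLR*, 2023.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- H. Montgomery, R. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- K. Zhou, J. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## A Related Work

The closest geometric results are the convexity theorem of Lu et al. (2023) for one initial state and the polytope theorem of Dadashi et al. (2019) for one objective. Thm 1 concerns the smallest case covered by neither. Its form follows the universality theorems of Mnëv (1988) for point configurations and Datta (2003) for Nash equilibria.

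Several initial states have been studied in verification. Gerlach et al. (2025; 2026) compare reachability probabilities across states. They observe that history-dependent policies decouple the initial states, and they prove NP-completeness results for memoryless deterministic policies. Kiefer & Tang (2020) prove that it is $\exists\mathbb R$-complete to make two initial distributions trace equivalent with one memoryless randomized policy. Their condition compares entire distributions of label sequences, while ours constrains two expected returns.

$\exists\mathbb R$-completeness is also known for parametric Markov chains (Junges et al., 2021) and for Markov policies shared among several environments (Bovy et al., 2026). In those models the reuse of a parameter is built in. Here there is one transition kernel and no state shares a parameter with another. To our knowledge, neither universality nor $\exists\mathbb R$-hardness has been shown in this setting for a bounded number of value constraints.

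We use several standard tools. Expression (1) is a linear fractional transformation, as in robust control (Zhou et al., 1996). Values are shifted by potential-based shaping (Ng et al., 1999). Prop 2 uses divided differences and Hilbert's inequality. The second-moment calculation in Prop 3 is that of the leftover hash lemma (Impagliazzo et al., 1989).

## B Proofs

We use the following form of shaping. For any $A:\mathcal S\to\mathbb R^2$, adding $A(s)-\gamma\sum_{s'}P(s'|s,a)A(s')$ to each reward $R(a,s)$ adds $A$ to the value function of every policy. This is immediate from the Bellman equation.

### B.1 Proof of Proposition 1

Let $h_j=\kappa(C_{\cdot,j}-\frac12\mathbf 1)$, whose entries lie in $[0,\kappa\Lambda]$, and let $\tau=(1-\gamma)/(4r\Lambda)$. Define a distribution $\mu$ by
$$\mu(s_j)=\tau,\qquad \mu(i)=\frac{(1-\gamma)\kappa}{2\gamma}-\tau\sum_jh_j(i),$$
with the remaining mass on $o$. Then $\mu(i)\ge(1-\gamma)\kappa/4$ and $\mu(o)\ge1-\frac14-\frac1{16}$. For $h\in\mathbb R^N$, let $\hat h$ be the signed measure with mass $h(i)/\gamma$ at $i$ and mass $-\sum_ih(i)/\gamma$ at $o$. The MDP is as follows.

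| State and action | Law of the next state | Reward |
|---|---|---|
| $o$ | $\mu$ | $0$ |
| $s_j$ | $\mu+\hat h_j$ | $0$ |
| $(i,\pm)$ | $\mu\pm\delta\widehat{K_{i,\cdot}}$ | $\pm\delta B_{i,\cdot}$ |

Each perturbation of $\mu$ removes at most $(1-\gamma)\kappa/8$ from any state $i$ and at most $1/8$ from $o$. So the MDP is positive.

Let $w$ be the matrix with rows $V^\pi(i)-V^\pi(o)$. Then $\gamma\sum_s\hat h(s)V^\pi(s)=h^\top w$. Subtracting the Bellman equation at $o$ from the others gives
$$w=X(B+Kw),\qquad V^\pi(s_j)=V^\pi(o)+h_j^\top w.$$
Since $\delta N\Lambda<1$, the first equation gives $w=T(x)B$. The Bellman equation at $o$ now reads
$$(1-\gamma)V^\pi(o)=\gamma\sum_i\Big(\mu(i)+\tau\sum_jh_j(i)\Big)w_{i,\cdot}=(1-\gamma)\frac\kappa2\,\mathbf 1^\top w.$$
Hence $V^\pi(s_j)=\kappa\,C_{\cdot,j}^\top w$. Finally, shape with $A(s_j)=\kappa[F_0]_{j,\cdot}$ and $A=0$ elsewhere. ∎

### B.2 Proof of Proposition 2

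In this proof, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $n$.

**Coordinates.** Let $M=4n$. Index the $N=4M$ coordinates by pairs $i=(c,a)$, where $c\in\{1,\dots,M\}$ is a *cluster* and $a\in\{-2,-1,1,2\}$. Clusters $4k-3,\dots,4k$ form *block* $k$. Put
$$\vartheta_c=10^4M^2+100c,\qquad \theta_{(c,a)}=\vartheta_c+a,\qquad (u_{-2},u_{-1},u_1,u_2)=\tfrac1{12}(-1,2,-2,1).$$
These are the weights of a third divided difference: $\sum_au_aa^p$ equals $1$ for $p=3$ and $0$ for $p=0,1,2,4$. Let $U$ be the diagonal matrix with entry $u_a$ at $(c,a)$.

For $x\in\mathbb R^N$, define the moments $m_p\in\mathbb R^M$ by $m_p(c)=\sum_aa^px_{(c,a)}$. Define $E_1,E_2:\mathbb R^M\to\mathbb R^N$ and $H_1,H_2:\mathbb R^N\to\mathbb R^M$ by
$$(E_1y)_{(c,a)}=y_c,\quad (E_2y)_{(c,a)}=\theta_{(c,a)}y_c,\quad (H_1x)_c=m_3(c)-\vartheta_cm_2(c),\quad H_2x=m_2.$$
The identities for $u$ give, for $j,k\in\{1,2\}$,
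$$E_j^\top UE_k=0,\qquad H_jUE_k=\begin{cases}I&j=k,\\0&j\ne k.\end{cases}\tag{2}$$

**The matrix $K$.** Let $\alpha,\Gamma,\Gamma'$ be the block-diagonal $M\times M$ matrices whose blocks are, respectively,
$$\operatorname{diag}(1,2,1,2),\qquad\begin{pmatrix}2&-1&0&0\\4&-2&0&0\\0&0&1&0\\0&0&0&2\end{pmatrix},\qquad-\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&2&-1\\0&0&4&-2\end{pmatrix}.$$
Let $J$ be the orthogonal projection of $\mathbb R^M$ whose kernel consists of the vectors that are constant on each block. The matrices $\Gamma-\alpha$ and $\Gamma'+\alpha$ also annihilate these vectors.

Let $K_0$ be the antisymmetric matrix whose $((c,a),(c',a'))$ entry is $a-a'$ if $c=c'$ and $1/(c-c')$ otherwise. With $\epsilon_0\in(0,1)$ chosen below, set
$$S=E_1(\Gamma-\alpha)H_1+E_2\Gamma'H_2,$$
$$K=S+S^\top+(E_1\alpha H_1+E_2\alpha H_2)^\top+K_0-\epsilon_0H_2^\top JH_1.\tag{3}$$
Each row of $K_0$ is affine in $a'$ on each cluster, so $K_0UE_j=K_0^\top UE_j=0$. With (2), this gives
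$$\begin{aligned}KUE_1&=E_1(\Gamma-\alpha)-\epsilon_0H_2^\top J,& KUE_2&=E_2\Gamma',\\ K^\top UE_1&=E_1\Gamma,& K^\top UE_2&=E_2(\Gamma'+\alpha)-\epsilon_0H_1^\top J.\end{aligned}\tag{4}$$

**Properties 1, 2 and 4.** Let $y\in\mathbb R^M$ equal $t_k$ on block $k$, and put $x(t)=UE_1y$. Property 1 holds because $\max_a|u_a|=u_{-1}=1/6$.

Take $c_0\le1/4$ inverse polynomial and small enough that $\|KX\|\le1/2$ whenever $x=x(t)$ and $|t|\le c_0$. Define $\rho,\eta\in\mathbb R^M$ on block $k$ by
$$\rho=\Big(1+t_k,\ 1+2t_k,\ \frac1{1-t_k},\ \frac1{1-2t_k}\Big),\qquad \eta_c=1/\rho_c.$$
Within a block,
$$2\rho_1-\rho_2=2\eta_3-\eta_4=1,\qquad \rho_2-\rho_1=\eta_3-\eta_4=t_k.\tag{5}$$
Writing $\circ$ for the entrywise product, we obtain $\rho=\mathbf 1+\Gamma(y\circ\rho)$ and $\eta=\mathbf 1+\Gamma'(y\circ\eta)$.

At $x=x(t)$ we have $XE_jv=UE_j(y\circ v)$ for every $v\in\mathbb R^M$. Also $E_1\mathbf 1=\mathbf 1$ and $E_2\mathbf 1=\theta$. Therefore (4) gives
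$$\begin{aligned}(I-KX)\mathbf 1&=\mathbf 1,&(I-KX)E_2\eta&=\theta,\\(I-K^\top X)\theta&=\theta,&(I-K^\top X)E_1\rho&=\mathbf 1.\end{aligned}\tag{6}$$
It follows that
$$TB=[\,UE_1y,\ -UE_2(y\circ\eta)\,],\qquad T^\top C=[\,UE_2y,\ UE_1(y\circ\rho)\,].$$
In particular $T\mathbf 1=x$, and $F=C^\top TB=0$ by (2).

The differential of $T$ is $(I-XK)^{-1}\,dX\,(I-KX)^{-1}$. By (6), for $i=(c,a)$,
$$\partial_iF_{11}=\theta_i,\qquad \partial_iF_{22}=-\rho_c\,\theta_i\,\eta_c=-\theta_i.$$
This proves property 2. By (2) we also have
$$H_1TB=[y,0],\qquad -H_2TB=[0,y\circ\eta],\qquad H_1T^\top C=[0,y\circ\rho].$$
Combining rows as in (5) proves property 4.

**Property 3.** Now let $x$ be arbitrary. Since $T=X+XKX+\cdots$,
$$\Phi_2(x)=\sum_{i,j}(\theta_i-\theta_j)K_{ij}x_ix_j.$$
We compute the contribution of each term of (3). The symmetric matrix $S+S^\top$ contributes zero.

The next term has entries $\alpha_ca^2(a+a')$ within cluster $c$ and vanishes between clusters. Since $a^4=5a^2-4$, it contributes
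$$\sum_c\alpha_c\,(m_4m_0-m_2^2)(c)=\sum_c\alpha_c\,(5m_0m_2-4m_0^2-m_2^2)(c).$$
The matrix $K_0$ contributes
$$2m_0^\top m_2-2|m_1|^2+100\big((\mathbf 1^\top x)^2-|m_0|^2\big)+2\sum_{c\ne c'}\frac{m_1(c)m_0(c')}{c-c'}.$$
By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(c-c')$ has operator norm less than $4$ (Montgomery & Vaughan, 1974). Put $e^2=|m_0|^2+|m_1|^2+|m_2|^2$. The two contributions sum to at most
$$100(\mathbf 1^\top x)^2-100|m_0|^2-2|m_1|^2-|m_2|^2+8|m_0||m_1|+12|m_0||m_2|\le100(\mathbf 1^\top x)^2-\tfrac12e^2.$$
Here we used $8|m_0||m_1|\le16|m_0|^2+|m_1|^2$ and $12|m_0||m_2|\le72|m_0|^2+\frac12|m_2|^2$. Next,
$$\big|\theta^\top x-10^4M^2\,\mathbf 1^\top x\big|=\Big|\sum_c\big(100c\,m_0(c)+m_1(c)\big)\Big|\le101M^2e,$$
which implies $100(\mathbf 1^\top x)^2\le(\theta^\top x)^2+e^2/4$.

With $\Theta=\operatorname{diag}(\theta)$, the last term of (3) contributes
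$$-\epsilon_0\big[(H_2\Theta x)^\top JH_1x-(H_2x)^\top JH_1\Theta x\big].\tag{7}$$
The first four moments of $x-UE_1m_3$ are $m_0,m_1,m_2,0$. Inverting a fixed Vandermonde matrix gives $x=UE_1m_3+O(e)$, and hence $\Theta x=UE_2m_3+O(e)$. By (2), both $H_1x$ and $H_2\Theta x$ equal $m_3+O(e)$, while $H_2x$ and $H_1\Theta x$ are $O(e)$. So (7) is at most $-\frac{\epsilon_0}2|Jm_3|^2+\epsilon_0\,O(e^2)$, with a hidden factor independent of $\epsilon_0$. For a small inverse polynomial $\epsilon_0$, we conclude that
$$\Phi_2(x)\le(\theta^\top x)^2-\tfrac18e^2-\tfrac{\epsilon_0}2|Jm_3|^2.$$
Finally, $UE_1(I-J)m_3\in L$, so $\operatorname{dist}(x,L)=O(e+|Jm_3|)$. Property 3 follows after decreasing $c_0$ by a polynomial factor. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

**Step 1: a normal form.** Scale each $p_j$ so that the absolute values of its coefficients sum to at most $1$. Build its monomials by successive products. For a product of variables $a,b$, introduce variables $h,v$ with equations
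$$h=\tfrac12(a+b),\qquad v=2h^2-\tfrac12a^2-\tfrac12b^2.$$
Then $v=ab$, and $h,v\in[-1,1]$ automatically. Also introduce a variable equal to $1-p_j$, which is now an affine equation. This variable lies in $[-1,1]$ exactly when $p_j\ge0$.

The new solution set is the graph of a polynomial map over $Z$. After renaming $n,\ell$ and scaling the equations, it therefore suffices to treat
$$Z=\{\xi\in[-1,1]^n:p(\xi)=0\},$$
where each of the $\ell$ components of $p$ is a linear combination of $1,\xi_k,\xi_k^2$ with coefficients in $[-1,1]$.

Below, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $n+\ell$. These factors do not depend on the parameters $\epsilon,\delta\in(0,1/6)$. We take both parameters to be reciprocals of sufficiently large integer polynomials in $n+\ell$, which may depend on $\gamma$.

**Step 2: inserting the equations.** Take the data of Prop 2 and put
$$q(t)=36\delta^2\,p\big(t/(6\delta)\big).$$
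Its coefficients lie in $[-1,1]$. Let $Q_0=[0,q(0)]\in\mathbb R^{\ell\times2}$. By property 4, there are $D,\tilde D\in\mathbb R^{\ell\times N}$ of norm $O(1)$ such that
$$G(x)=Q_0+DT(x)B,\qquad \tilde G(x)=Q_0+\tilde DT(x)^\top C$$
both equal $[0,q(t)]$ at $x=x(t)$, for $|t|\le c_0$. Define
$$K'=K-\epsilon\tilde D^\top D,\quad B'=B-\epsilon\tilde D^\top Q_0,\quad C'=C-\epsilon D^\top Q_0,\quad F_0'=-\epsilon Q_0^\top Q_0,$$
and let $T',F'$ be given by (1) for these data.

Fix $x\in[-\delta,\delta]^N$. All inverses below exist because $\delta$ is small. Put $w=T'B'$ and $\zeta=-\epsilon(Q_0+Dw)$. Then
$$w=X(B+Kw+\tilde D^\top\zeta),\qquad F'=C^\top w+Q_0^\top\zeta.$$
The first identity gives $w=TB+T\tilde D^\top\zeta$. Substituting this into the definition of $\zeta$ gives $\zeta=-\epsilon\Omega G$, where $\Omega=(I+\epsilon DT\tilde D^\top)^{-1}=I+O(\delta)$. Therefore
$$F'=F-\epsilon\,\tilde G^\top\Omega\,G.\tag{8}$$

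**Step 3: the main inequality.** Write $x=x(t)+z$ with $z\perp L$. Both $|t|$ and $|z|$ are $O(\delta)$, so we may assume $|t|\le c_0$. On the ball $|x|\le\delta\sqrt N$, the derivatives of $T$ of order at most three are $O(1)$. In particular, the Hessian of $\Phi$ there differs from its value at $0$ by $O(\delta)$. Taylor expansion about $x(t)$, with property 2, gives
$$\Phi(x)=\Phi_2(z)+O(\delta|z|^2),\qquad F_{11}(x)=\theta^\top z+O(|z|^2),$$
$$G(x)=[0,q(t)]+O(|z|),\qquad \tilde G(x)=[0,q(t)]+O(|z|).$$
Consequently $(\tilde G^\top\Omega G)_{11}=O(|z|^2)$, and
$$\operatorname{tr}(\tilde G^\top\Omega G)\ge\tfrac34|q(t)|^2-O(|q(t)||z|)-O(|z|^2)\ge\tfrac12|q(t)|^2-O(|z|^2).$$

Let $f=F'_{11}(x)$ and $g=F'_{22}(x)$. By (8), $f=\theta^\top z+O(|z|^2)$. Thus $|f|=O(\delta)$ and $(\theta^\top z)^2\le2f^2+O(\delta|z|^2)$. Taking the trace in (8) and using property 3,
$$f+g\le2f^2-\big(c_0-O(\epsilon)-O(\delta)\big)|z|^2-\tfrac\epsilon2|q(t)|^2.$$
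For small $\epsilon$ and $\delta$ we have $|f|\le1/4$, and on the whole cube
$$f+g\le\tfrac12|f|-\tfrac{c_0}2|z|^2-\tfrac\epsilon2|q(t)|^2.\tag{9}$$

If $f,g\ge0$, then (9) forces $z=0$ and $q(t)=0$. Conversely, if $z=0$ and $q(t)=0$, then $G=0$ and $\zeta=0$, so $w=TB$ and $F'=F=0$. By property 1, $x(t)$ lies in the cube exactly when $t/(6\delta)\in[-1,1]^n$. Hence, on the cube,
$$f,g\ge0\iff F'=0\iff x=x(6\delta\xi)\text{ for some }\xi\in Z.\tag{10}$$

**Step 4: the MDP.** Property 4 provides a vector $v$ of norm $O(1)$ with $v^\top TB=(t_1,t_2)$ at $x(t)$. Append the column $\mathbf 1+\epsilon v$ to $C'$ and a zero row to $F_0'$. For small $\epsilon$, all entries of $C'$ are at least $1/2$. The entries of $K'$ and $C'$ have a polynomial bound $\Lambda$ that is independent of $\delta$. So for small $\delta$, Prop 1 applies with $r=3$.

Let $\pi_\xi$ be the policy corresponding to $x(6\delta\xi)$. Explicitly, for $c$ in block $k$,
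$$\pi_\xi\big(+\,\big|\,(c,a)\big)=\tfrac12(1+6u_a\xi_k).$$
This lies in $[1/4,3/4]$ when $a=\pm2$, as claimed in Rmk 1.

Statements (a) and (d) follow from (10) and (9). For (b), take $i=(4k,-1)$. Then $\pi_\xi(+|i)=(1+\xi_k)/2$, and
$$V_1^{\pi_\xi}(i)-V_1^{\pi_\xi}(o)=(T\mathbf 1)_i=\delta\xi_k.$$
For (c), $\mathbf 1^\top TB$ is the second row of $F$ and vanishes. Hence $V^{\pi_\xi}(s_3)=6\kappa\epsilon\delta\,(\xi_1,\xi_2)$.

For rational input, every step uses rational numbers of polynomial length and takes polynomial time. ∎

*Proof of Corollary 1:* Scale $Y$ into $[-1,1]^2$. A closed semialgebraic set is a finite union of sets of the form $\{p_{j1}\ge0,\dots,p_{jk}\ge0\}$ (Bochnak et al., 1998, Thm 2.7.2). Introduce variables $b_j$ with $b_j^2=b_j$, $\sum_jb_j=1$ and $b_jp_{ji}\ge0$ for all $j,i$. This defines a basic set whose projection onto the first two coordinates is the scaled copy of $Y$. Apply Thm 1(a) and (c), then multiply all rewards by a positive constant to undo the scaling. ∎

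### B.4 Proofs of Theorem 2 and Corollary 2

**Construction.** Start from the MDP of Thm 1. Let $\underline p$ be its smallest transition probability, and put
$$\omega=\gamma\underline p/24,\qquad \chi=\gamma\underline p\,\omega/4.$$
Scale the rewards so that all values lie in $[-\omega,\omega]$. Then shape with $A(s_1)=(0,1)$, $A(s_2)=(1,0)$ and $A(s)=(2\omega,2\omega)$ elsewhere.

For a policy $\pi$ of this MDP, write $W$ for its value function, $P$ for its transition matrix, $f=W_1(s_1)$ and $g=W_2(s_2)$. Then
$$|f|,|g|\le\omega,\qquad W_2(s_1),W_1(s_2)\in[1-\omega,1+\omega],$$
and all other entries of $W$ lie in $[\omega,3\omega]$. By Thm 1, $f+g\le|f|/2$, and $f,g\ge0$ holds exactly for the policies $\pi_\xi$, $\xi\in Z$.

Now add an idle action with reward $0$ to each state. It jumps to a uniformly random state with probability $\beta_0>0$ and otherwise stays in place. Choose $\beta_0$ so that
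$$\beta:=\frac{\gamma\beta_0}{1-\gamma+\gamma\beta_0}\le\frac{\chi(1-\gamma)^2}{64}.$$
The MDP remains positive. Let $\pi^\circ$ always idle, so that $\mathbf V^{\pi^\circ}=0$.

Each $\pi_\xi$ has $W\ge0$ entrywise and $W_2(s_1)=1$. It therefore dominates $\pi^\circ$ on $\mathcal T$. It remains to show that any policy with $V(s_1),V(s_2)\ge0$ is either $\pi^\circ$ or some $\pi_\xi$.

**Values of a general policy.** Let $l(s)$ be the probability of not idling. Let $\pi$ be the policy conditioned on not idling, chosen arbitrarily where $l(s)=0$. Put
$$\lambda(s)=\frac{l(s)}{l(s)+(1-l(s))(1-\gamma+\gamma\beta_0)},\qquad \nu=1-\lambda,\qquad b=\frac\beta{|\mathcal S|}\sum_sV(s).$$
Let $\Delta=W-V$. The value of following $\pi$ for one step and then continuing with $V$ is $Q=W-\gamma P\Delta$. Solving for the self-loop in the Bellman equation gives
$$V(s)=\lambda(s)Q(s)+\nu(s)b,\qquad \Delta(s)=\nu(s)\big(W(s)-b\big)+\gamma\lambda(s)(P\Delta)(s).\tag{11}$$

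The matrix $\mathcal G=(I-\gamma\operatorname{diag}(\lambda)P)^{-1}$ is entrywise at least $I+\gamma\operatorname{diag}(\lambda)P$. Since $(I-\gamma\operatorname{diag}(\lambda)P)\mathbf 1=\nu+(1-\gamma)\lambda$, we have
$$\Delta(s)=\sum_{s'}\mathcal G(s,s')\nu(s')\big(W(s')-b\big),\qquad \mathcal G\nu\le\mathbf 1-(1-\gamma)\lambda.\tag{12}$$
As $\|W\|_\infty\le2$, this gives $\|V\|_\infty\le4+\|b\|_\infty$, and hence $\|b\|_\infty\le8\beta\le\omega/2$. By (12) again, $\Delta\ge-2\omega$ entrywise, so $Q\le2$ entrywise.

Assume from now on that $V(s_1),V(s_2)\ge0$. Write $\lambda_j=\lambda(s_j)$ and $\nu_j=\nu(s_j)$.

**Case 1: $\lambda_1<1/2$ or $\lambda_2<1/2$.** This case uses only the bounds on $W$, which are symmetric in the two indices. So suppose $\lambda_1<1/2$. By (11),
$$\Delta_2(s_1)\ge\tfrac12(1-2\omega)-\omega\ge\tfrac14.$$
Thus for every $s\ne s_1$,
$$Q_2(s)\le3\omega-\gamma\underline p/4+2\omega=-\omega.$$
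With $b_2^+=\max(b_2,0)$, we obtain
$$V_2(s)\le-\omega\lambda(s)+b_2^+\quad(s\ne s_1),\qquad V_2(s_1)\le2\lambda_1+b_2^+.\tag{13}$$
Averaging gives $b_2^+\le\beta(2\lambda_1+b_2^+)$, so $b_2^+\le4\beta\lambda_1$. Since $V_2(s_2)\ge0$, it follows that
$$\lambda_2\le4\beta\lambda_1/\omega\le\lambda_1/2.$$
In particular $\lambda_2<1/2$, and the symmetric argument gives $\lambda_1\le\lambda_2/2$. Hence $\lambda_1=\lambda_2=0$.

Now $b_2^+=0$ and $b_2=V_2(s_2)\ge0$. So $b_2=0$, and $V_2$ has average zero. By (13), $\lambda\equiv0$, and the policy is $\pi^\circ$.

**Case 2: $\lambda_1,\lambda_2\ge1/2$.** We have $\mathcal G(s_1,s)\ge\gamma\underline p/2$ for all $s$, and $\mathcal G(s_1,s_1)\le1/(1-\gamma)$. Also $W_1(s)-b_1\ge\omega/2$ for $s\ne s_1$. Substituting (12) into $0\le V_1(s_1)=f-\Delta_1(s_1)$ gives
$$\big(1-\mathcal G(s_1,s_1)\nu_1\big)f\ge\chi\sum_{s\ne s_1}\nu(s)-\frac{8\beta\nu_1}{1-\gamma}.$$
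By (12), the factor multiplying $f$ lies in $[(1-\gamma)/2,1]$. The choice of $\beta$, and the same argument at $s_2$, yield
$$f\ge\chi\Big(\sum_{s\ne s_1}\nu(s)-\frac{\nu_1}4\Big),\qquad g\ge\chi\Big(\sum_{s\ne s_2}\nu(s)-\frac{\nu_2}4\Big).$$
Since $f+g\le|f|/2$, we have $hf+g\le0$ for some $h\in\{1/2,3/2\}$. Therefore
$$0\ge\big(1-\tfrac h4\big)\nu_1+\big(h-\tfrac14\big)\nu_2+(1+h)\sum_{s\ne s_1,s_2}\nu(s).$$
All coefficients are positive, so $\nu\equiv0$ and the policy never idles. Then $V=W$ and $f,g\ge0$, so the policy is $\pi_\xi$ for some $\xi\in Z$. ∎

*Proof of Corollary 2:* Hardness follows from Thms 1 and 2. For membership, introduce real variables for the action probabilities and values of the policies involved. The Bellman equations are polynomial and determine the values uniquely. Meeting the thresholds, or dominating a given policy, is therefore expressed by an existential sentence of polynomial size. ∎

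### B.5 Proof of Proposition 3

A label cover instance is a bipartite graph with a map $\varphi_e:\Sigma\to\Sigma'$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\varphi_e$ sends the label of $u$ to the label of $v$. For every $\tau>0$, there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\tau$ of the edges (Arora et al., 1998; Raz, 1998). Take $k=\lceil1/\epsilon\rceil$ and $\tau=\epsilon^2/k$.

The MDP has a state for each left vertex $u$. It also has a state $(v,h,j)$ for each right vertex $v$, each map $h:\Sigma'\to[k]$ and each $j\in[k]$. The dynamics are as follows.

- From $s_1$, move to the left endpoint $u$ of a uniformly random edge.
- At $u$, the action is a label $a\in\Sigma$. Draw a uniform edge $e=(u,v)$ at $u$ and a uniform $h$, and move to $(v,h,h(\varphi_e(a)))$.
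- From $s_2$, pass through a dummy state and then move to $(v,h,j)$. Here $v$ is the right endpoint of a uniform edge, and $h,j$ are independent and uniform.
- At $(v,h,j)$, choose one objective to receive reward $\gamma^{-2}$, then enter an absorbing state. All other rewards are zero.

Given a satisfying labeling, play it at the left vertices. At $(v,h,j)$, choose objective 1 exactly when $h$ maps the label of $v$ to $j$. This gives $V_1(s_1)=1$ and $V_2(s_2)=1-1/k$.

Now suppose that no labeling satisfies more than a fraction $\tau$ of the edges, and fix any policy $\pi$. Let $r_v$ be the law of $\varphi_e(a)$ given $v$ when starting from $s_1$. Label each $u$ according to $\pi(u)$ and each $v$ according to $r_v$, independently. The expected satisfied fraction is $\mathbb E_v|r_v|^2$, which is thus at most $\tau$. The values of $h$ are independent, so
$$\mathbb E_h\sum_j\big(r_v(h^{-1}(j))-1/k\big)^2=(1-1/k)\,|r_v|^2.$$
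By Cauchy–Schwarz, the laws of $(v,h,j)$ from $s_1$ and from $s_2$ have total variation distance at most $\frac12\sqrt{k\tau}\le\epsilon$. The sum $V_1(s_1)+V_2(s_2)$ is at most the sum of the pointwise maxima of these two laws. That sum equals one plus their total variation distance. ∎
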